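\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Optimal control, noise and the survival of Skiba points in weakly coupled lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a Skiba point a control problem has two optimal paths and its value function has a corner. For a single shallow lake, noise removes the corner. We show that the corner can persist when many one-dimensional systems on the lattice $\ZZ^d$ are managed together. We assume a smooth running benefit of quadratic growth that is uniformly concave in the velocity, a weak coupling that favours agreement between neighbours, and noise that is small compared with the coupling. Then a Skiba point survives in the limiting value per site if and only if $d\ge2$. If the initial states are slightly scattered at random, with a continuous density, it survives if and only if $d\ge3$. No symmetry, monotonicity or Gibbs structure is assumed. The results apply to the shallow lake problem after a modification outside an arbitrarily large compact set of states and loads.
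\end{abstract}

\section{Introduction}

In the shallow lake problem \cite{MXZ}, a planner chooses the load $u(t)>0$ of phosphorus that enters a lake. The amount of phosphorus in the water evolves according to
\begin{equation}\label{lake}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sqrt{2\eps}\,x(t)\,dW_t ,
\end{equation}
where $b$ is a rate of loss and the sigmoid function $r$ describes release from the sediment. Loading is profitable and pollution is costly, so the planner maximizes
\begin{equation}\label{lakeben}
\EE\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt .
\end{equation}

Much of the interest in this problem comes from its Skiba points \cite{Sk,W}. For $\eps=0$ and suitable parameters there is a level $x_*$ below which it is optimal to keep the lake clean, and above which it is optimal to let it become eutrophic. At $x_*$ both plans are optimal, the optimal load jumps, and the value function has a corner.

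Noise changes this picture. For $\eps>0$ the value function, when finite, is twice differentiable and the optimal load is a continuous function of the state \cite{KLS,KL23,KL24}; formal expansions appear in \cite{GKW}. Koutsimpela and Loulakis \cite{KL24} showed that the Skiba point leaves behind a barrier, which the optimally controlled lake crosses in a time given by an Arrhenius law. One may therefore ask whether sharp thresholds in optimal management occur only in deterministic models.

Ecosystems are usually made of many interacting patches. Skiba points of deterministic spatial lakes have been computed in \cite{GU}. For unmanaged systems, numerical and field-theoretic studies indicate that noise and heterogeneity can turn abrupt shifts into gradual ones, in a way that depends on the spatial structure \cite{NS,VBLM}. In mean field control, optimal plans can be non-unique in spite of individual noise \cite{BC}, but there the noise averages out of the interaction. With nearest-neighbour interaction it does not.

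In this paper we determine when a Skiba point survives on a weakly coupled lattice, at a fixed positive level of noise. If the coupling favours agreement and dominates the noise, the Skiba point survives in every dimension $d\ge2$. In dimensions $d\ge3$ it also survives small random differences between the sites, whatever their bounded distribution. Both dimensions are sharp. The results concern the discounted problem, and we make no claim about invariant measures. Our growth assumptions are global, so \eqref{lake}--\eqref{lakeben} is covered only after a modification outside a large compact set.

The survival of a Skiba point is a first-order phase transition, and the closest earlier results belong to statistical mechanics. For a quadratic control cost, a finite horizon and no discounting, a logarithmic transformation turns the control problem into a Gibbs measure. The bad configurations of \cite{EFHR,KR} then play the role of Skiba points. Discounting destroys this representation, as does a non-quadratic benefit, so Pirogov--Sinai theory \cite{PS} is not available. The role of $d=3$ under disorder was predicted by Imry and Ma \cite{IM}. Rounding for $d\le2$ is due to Aizenman and Wehr \cite{AW}. Order for $d\ge3$ was proved in \cite{Im,BK,DZ} for the random field Ising model, whose two phases are exchanged by a symmetry. No such symmetry relates a clean lake to a polluted one.

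Our main tool is a Peierls argument that uses only optimality. Suppose that an optimal policy produces long interfaces between regions that follow different plans. We first tell the planner in advance where these interfaces will be. This costs at most a multiple of $\eps$ times their entropy. We then cut three independent copies of the system along their interfaces and splice the pieces together. The law of each single site is preserved exactly, while a fixed fraction of the interfaces disappears. The gain exceeds the cost unless long interfaces are very rare.

Several ingredients are borrowed. The entropy bound for advance information goes back to Yor \cite{Y}. The rule for choosing a copy is a truncated form of correlated sampling \cite{Br,KT}, and exchanges of regions between copies appear in \cite{Sh}. Disorder is handled by the coarse-graining of \cite{FFS}, applied to the value function as it is applied to the free energy in \cite{DZ}, with entropies in place of counting as in \cite{AAV}. The proofs in low dimensions adapt the entropy--energy argument of \cite{SS} and the variance arguments of \cite{AW,Ch}.

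\section{The general setting and the main results}

We take the velocity as the control. Fix a discount rate $\rho>0$ and a running benefit $G$. The function $f$ will describe exchange between neighbours, $g$ their effect on each other's benefit, and $a$ a part of the benefit whose weight varies from site to site. The following assumption holds throughout.

\begin{asm}\label{A1}
We have $G\in C^2(\RR^2)$ and, for some $c_0,C_0>0$,
\begin{gather*}
|G_x|+|G_u|+|G_{xx}|\le C_0(1+|x|+|u|),\qquad |G_{xu}|\le C_0,\\
-C_0\le G_{uu}\le-c_0,\qquad G(x,u)\le C_0-c_0(x^2+u^2).
\end{gather*}
The functions $f,g\in C^2(\RR^2)$ and $a\in C^2(\RR)$ are bounded, together with their derivatives up to order two.
\end{asm}

Let $\|\cdot\|$ be the norm of $L^2([0,\infty),e^{-\rho t}dt)$. For a pair of functions $z=(x,w)$ of finite norm, set $R(z)=\int_0^\infty e^{-\rho t}G(x,w)\,dt$. The value function of one deterministic site is
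\[
V_0(x)=\sup\{R(\gamma,\dot\gamma):\ \gamma(0)=x\}.
\]

Let $L\ge8$ be a power of two and consider the torus $(\ZZ/L\ZZ)^d$, which has $N=L^d$ sites. We write $i\sim j$ for nearest neighbours. The noise intensity is $\eps\in(0,1]$, the coupling strength is $J\in[0,1]$ and the strength of the heterogeneity is $\la\in[0,1]$. The environment $\omega$ consists of i.i.d.\ pairs $\omega_i=(\xi_i,\zeta_i)\in[-1,1]^2$. The dynamics and the total benefit are
\begin{gather}
dX_i=\Big(u_i+J\sum_{j\sim i}f(X_i,X_j)\Big)dt+\sqrt{2\eps}\,dW_i,\qquad X_i(0)=x+\la\xi_i,\label{dyn}\\
B=\sum_iB_i,\quad B_i=\int_0^\infty e^{-\rho t}\Big(G(X_i,u_i)+J\sum_{j\sim i}g(X_i,X_j)+\la\zeta_i\,a(X_i)\Big)dt.\label{ben}
\end{gather}

A \emph{policy} consists of a filtered probability space satisfying the usual conditions, a standard $(\FF_t)$-Brownian motion $(W_i)$, and progressively measurable controls with $\EE\|u_i\|^2<\infty$. The environment is $\FF_0$-measurable, and $\FF_0$ may contain further randomization. Let $V_L(x;\omega)$ be the supremum of $\EE B$ in a given environment. The value per site is
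\[
v(x)=\lim_{L\to\infty}N^{-1}\EE V_L(x;\omega).
\]
By Lemma \ref{basic} below, $v$ exists and is locally semiconvex, so it has one-sided derivatives. The \emph{deficit} of a policy is $\EE V_L(x;\omega)-\EE B$. A sequence of policies, one for each $L$, is \emph{asymptotically optimal} if the deficits are $o(N)$. It \emph{follows a path $\gamma$ within $\delta$} if
\[
\limsup_{L\to\infty}\frac1N\sum_i\EE\|(X_i,u_i)-(\gamma,\dot\gamma)\|\le\delta .
\]

\subsection{Survival of Skiba points}

\begin{asm}\label{A2}
The deterministic one-site problem has a Skiba point $x_*$, that is, two distinct optimal paths start at $x_*$.
\end{asm}

Along an optimal path, the co-state $p=-G_u(\gamma,\dot\gamma)$ solves $\dot p=\rho p-G_x$, so the path is determined by $p(0)$. The Hamiltonian $H(x,p)=\sup_u\{G(x,u)+pu\}$ satisfies $(e^{-\rho t}H)'=-\rho e^{-\rho t}G$ along the path, whence $H(x_*,p(0))=\rho V_0(x_*)$. Since $H$ is strictly convex in $p$, there are exactly two optimal paths. We call them $\gamma_-$ and $\gamma_+$, with initial co-states $p_-<p_+$, and we write $z_\pm=(\gamma_\pm,\dot\gamma_\pm)$.

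For $z=(x,w)$ and $z'=(x',w')$, let
\[
\phi(z,z')=\int_0^\infty e^{-\rho t}\big(g(x,x')-G_u(x,w)f(x,x')\big)dt .
\]
The next assumption says that, to first order in $J$, two neighbours lose benefit by following different plans.

\begin{asm}\label{A3}
$\tau:=\phi(z_+,z_+)+\phi(z_-,z_-)-\phi(z_+,z_-)-\phi(z_-,z_+)>0$.
\end{asm}

For example, this always holds if $f=0$ and $g(x,x')=Q(x)Q(x')$ with $Q$ strictly monotone.

\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let $d\ge2$. For every $\delta>0$ there are $\alpha\in(0,\delta)$ and $\theta>0$ with the following property. Suppose that
\[
0<J\le\theta,\qquad 0<\eps\le\theta J,\qquad
\begin{cases}\la=0&\text{if }d=2,\\ \la\le\theta J&\text{if }d\ge3.\end{cases}
\]
Then there is a point $x_\sharp$ with $|x_\sharp-x_*|\le\alpha$ such that:
\begin{enumerate}[(i)]
\item $v'(x_\sharp-)\le p_-+\delta$ and $v'(x_\sharp+)\ge p_+-\delta$. In particular, $v$ has a corner at $x_\sharp$ if $2\delta<p_+-p_-$.
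\item Every asymptotically optimal sequence follows $\gamma_-$ within $\delta$ if $x\in[x_\sharp-\alpha,x_\sharp)$, and follows $\gamma_+$ within $\delta$ if $x\in(x_\sharp,x_\sharp+\alpha]$.
\item For $x=x_\sharp$ there are two asymptotically optimal sequences, which follow $\gamma_-$ and $\gamma_+$, respectively, within $\delta$.
\end{enumerate}
The constants $\alpha,\theta$ do not depend on the law of $\omega_i$. They depend on $f,g,a$ only through $\tau$ and the bounds in Assumption \ref{A1}.
\end{thm}

The noise is fixed while $L\to\infty$ in this theorem. Some lower bound on the coupling is necessary, since for $J=\la=0$ the function $v$ is the smooth value function of one noisy site.

\subsection{Rounding in low dimensions}

The second theorem shows that the restrictions on $d$ cannot be removed. It requires neither Assumptions \ref{A2}--\ref{A3} nor any relation between $\eps$, $J$ and $\la$.

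\begin{thm}\label{round}
Under Assumption \ref{A1}, we have $v\in C^1(\RR)$ in each of the following cases.
\begin{enumerate}[(i)]
\item $d=1$ and $\la=0$.
\item $d\le2$, $\la>0$, and $\xi_i$ is independent of $\zeta_i$ and has a density that is continuous on $(-1,1)$.
\end{enumerate}
\end{thm}

Section 3 collects the control-theoretic tools. Theorem \ref{main} is proved in Section 4 and Theorem \ref{round} in Section 5. Section 6 treats the shallow lake.

\section{Framework}

Constants $C$ may change from line to line. They depend on $\rho,d,G$, on the bounds for $f,g,a$, and on a bounded interval containing the initial states. In Sections 3.3 and 4 they may also depend on $x_*$ and $\tau$. Unless stated otherwise, they do not depend on $L,\eps,J,\la$ or the law of $\omega_i$. Shannon entropy is denoted by $\Ent$.

\subsection{Basic estimates}

We also use the problem on an arbitrary finite graph $\Lambda$ of degree at most $2d$, with arbitrary initial states $y_i$. Its value is denoted by $V_\Lambda(y,\zeta)$. We describe a policy by the total drifts
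\[
w_i=u_i+J\sum_{j\sim i}f(X_i,X_j),\qquad z_i=(X_i,w_i).
\]
Any progressively measurable $w$ with $\EE\|w\|^2<\infty$ defines a policy. In this description, the drift of one site can be changed without changing the paths of the others. Taylor's formula gives
\begin{equation}\label{taylor}
B_i=R(z_i)+\la\zeta_i\int_0^\infty e^{-\rho t}a(X_i)\,dt+J\sum_{j\sim i}\phi(z_i,z_j)+J^2\psi_i,\qquad|\psi_i|\le C.
\end{equation}
Here $\psi_i$ depends only on the $z_j$ in the \emph{star} of $i$, which consists of $i$ and its neighbours. Moreover,
\begin{equation}\label{growth}
\begin{gathered}
|B_i-R(z_i)|\le C(J+\la)(1+\|z_i\|),\qquad R(z)\le C-c_0\|z\|^2,\\
|R(z)-R(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|.
\end{gathered}
\end{equation}

Fix $T>0$ and let $\chi(t)=(1-t/T)^+$. Under Assumption \ref{A2} we choose $T$ with $\gamma_+(T)>\gamma_-(T)$, which is possible because $\dot\gamma_+(0)>\dot\gamma_-(0)$. For $|h_i|\le1$, the \emph{shifted} policy $z_i^h=z_i+h_i(\chi,\dot\chi)$ starts from $y+h$ and has the same paths from time $T$ on. The first and second derivatives of $B_j(z^h)$ in $h$ are bounded by $C(1+\|z_j\|)$. Let $D_i=\partial_{h_i}B(z^h)|_{h=0}$, and let $M_i$ be the sum of $1+\|z_j\|$ over the star of $i$. Then
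\begin{equation}\label{shift}
\Big|B(z^h)-B(z)-\sum_ih_iD_i\Big|\le C\sum_ih_i^2M_i,\qquad|D_i|\le CM_i .
\end{equation}
The variable $D_i$ depends only on $(X,w)$ on $[0,T]$. For fixed $X$, it is Lipschitz in the drifts $w_j$ of the star of $i$.

A policy conditioned on an event of $\FF_0$ is again a policy. By dividing the range of $(y,\zeta)$ into small cells and shifting, we see that $\EE[B\mid\FF_0]\le V_\Lambda(y,\zeta)$ whenever $(y,\zeta)$ is $\FF_0$-measurable, whatever its law. The same argument gives policies of arbitrarily small deficit.

The \emph{regret} of site $i$ is $\varrho_i=V_0(x)-\EE[R(z_i)\mid\FF_0]$. By \eqref{growth},
\[
\EE[\|z_i\|^2\mid\FF_0]\le C(1+\varrho_i^+).
\]

\begin{lemma}\label{repair}
There is a constant $C_1$ with the following property. Let $\eta>0$ satisfy $\eta/\sqrt{1+\eta}\ge C_1(J+\la)$. Suppose that each site has a replacement drift with regret at most $\eta/2$. Then using the replacement at all sites with $\varrho_i>\eta$ does not decrease $\EE B$.
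\end{lemma}

\begin{proof}
Condition on $\FF_0$ and use \eqref{growth}. A replaced site $i$ gains at least $\varrho_i/2-C(J+\la)\sqrt{1+\varrho_i}$. Each of its unreplaced neighbours loses at most $C(J+\la)\sqrt{1+\eta}$, and the other sites are unaffected. The sum is nonnegative if $C_1$ is large.
\end{proof}

Take the zero drift as the replacement and a large constant as $\eta$. The lemma then shows that we may restrict attention to \emph{tame} policies, for which $\EE\|z_i\|^2\le C$ at every site.

\begin{lemma}\label{basic}
The value $V_\Lambda$ is additive over connected components, and changes by at most $C$ when an edge is added or removed. It is $C$-Lipschitz in each $y_i$ and in each $\la\zeta_i$. The limit $v$ exists locally uniformly, $v(x)+Cx^2$ is convex on the interval considered, and $\operatorname{Var}V_L(x;\omega)\le CN$. If $Q$ is a cube whose side $m$ is a power of two, or any interval when $d=1$, then
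\begin{equation}\label{surface}
\big|\EE V_Q(x+\la\xi,\zeta)-|Q|v(x)\big|\le Cm^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
Additivity follows by taking restrictions and products of policies. For the next two claims, apply \eqref{growth} and \eqref{shift} to tame, almost optimal policies. A cube or torus of side $2m$ differs from $2^d$ disjoint cubes of side $m$ by $O(m^{d-1})$ edges. Summing the resulting errors gives the limit and \eqref{surface}. For $d=1$, the mean values of intervals are additive up to a constant, which gives \eqref{surface} for all lengths. Shifts by $\pm h$ give
\[
V_L(x+h;\omega)+V_L(x-h;\omega)-2V_L(x;\omega)\ge-CNh^2,
\]
and hence the convexity. The variance bound is the Efron--Stein inequality \cite{BLM}.
\end{proof}

\subsection{The cost of advance information}

\begin{lemma}\label{info}
Consider a policy and a random variable $S$ with finitely many values. The same process $X$ defines a policy in the filtration obtained by adding $S$ to $\FF_0$. Its drift $\tilde w$ and benefit $\tilde B$ satisfy
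\[
\sum_i\EE\|\tilde w_i-w_i\|^2\le4\eps\Ent(S),\qquad\EE\tilde B\ge\EE B-C\eps\Ent(S).
\]
\end{lemma}

We call this operation \emph{revealing} $S$. Note that the bounds do not involve the number of sites.

\begin{proof}
We recall the classical formula for initial enlargement \cite{Y}. Let $P^s_t=\PP(S=s\mid\FF_t)$ and $d\langle P^s,W\rangle_t=m^s_t\,dt$, and set $\nu_t=m^S_t/P^S_{t-}$. Then $W_t-\int_0^t\nu$ is a Brownian motion in the enlarged filtration. It\^o's formula for $\sum_sP^s_t\ln P^s_t$ gives $\EE\int_0^\infty|\nu|^2dt\le2\Ent(S)$. Since $\sum_sm^s_t=0$, we also have $\EE[\nu_t\mid\FF_t]=0$ for almost every $t$.

The new drift is $\tilde w=w+\sqrt{2\eps}\,\nu$, which proves the first bound. Only the control changes in \eqref{ben}, and
\[
G(X_i,u_i+\sqrt{2\eps}\,\nu_i)\ge G(X_i,u_i)+\sqrt{2\eps}\,G_u(X_i,u_i)\nu_i-C_0\eps\nu_i^2 .
\]
The middle term has mean zero, because $G_u(X_i,u_i)$ is adapted to the original filtration.
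\end{proof}

\subsection{Almost optimal policies near the Skiba point}

From here to the end of Section 4, Assumptions \ref{A2} and \ref{A3} are in force. The \emph{label} $s_i$ of site $i$ is $+$ if $X_i(T)>\frac12(\gamma_+(T)+\gamma_-(T))$, and $-$ otherwise. Shifting and revealing do not change the labels.

\begin{lemma}\label{stab}
For each $\delta>0$ there is $\eta>0$ with the following property. If $|x-x_*|,\eps,\la\le\eta$, then for every policy
\[
\EE[\|z_i-z_{s_i}\|\mid\FF_0]\le\delta\quad\text{on }\{\varrho_i\le\eta\}.
\]
Likewise, $N^{-1}\sum_i\EE\varrho_i\le\eta$ implies $N^{-1}\sum_i\EE\|z_i-z_{s_i}\|\le\delta$.
\end{lemma}

\begin{proof}
Let $z^n=(\gamma^n,\dot\gamma^n)$ be a maximizing sequence for $V_0(x_*)$. Along a subsequence, $z^n$ converges weakly and $\gamma^n$ converges locally uniformly. The function $C_0-G-\frac{c_0}2(x^2+u^2)$ is nonnegative and convex in $u$. Its discounted integral is therefore lower semicontinuous along this subsequence, and so is $\|z^n\|^2$. It follows that the limit is optimal and that the norms converge. Thus the subsequence converges strongly to $z_+$ or $z_-$. Together with \eqref{growth}, this shows that for each $\delta'>0$ there is $C_{\delta'}$ such that
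\begin{equation}\label{detstab}
\min_\pm\|z^\circ-z_\pm\|\le\delta'+C_{\delta'}\big(V_0(x_*)-R(z^\circ)\big)
\end{equation}
for all $z^\circ=(\gamma,\dot\gamma)$ with $\gamma(0)=x_*$.

Now let $z=(X,w)$ be a one-site process with label $s$ and $\EE R(z)\ge V_0(x)-\eta$. Set $z^\circ=(x_*+\int_0^\cdot w,w)$. We have $\EE\|z\|^2\le C$ and $\EE\|z-z^\circ\|^2\le C\eta$. Since $V_0$ is locally Lipschitz, by shifting, we obtain $V_0(x_*)-\EE R(z^\circ)\le C\sqrt\eta$.

Let $s^\circ$ attain the minimum in \eqref{detstab}. If $s\ne s^\circ$, then $|X(T)-\gamma_{s^\circ}(T)|$ is bounded below by a positive constant. Hence
\begin{align*}
\EE\|z-z_s\|&\le\EE\|z-z_{s^\circ}\|+C\,\EE|X(T)-\gamma_{s^\circ}(T)|\\
&\le C\,\EE\|z^\circ-z_{s^\circ}\|+C\sqrt\eta .
\end{align*}
By \eqref{detstab}, this is at most $\delta$ if $\delta'$ and then $\eta$ are small. For the first claim, apply this bound to site $i$ conditioned on an arbitrary $\FF_0$-event contained in $\{\varrho_i\le\eta\}$. For the second, apply it to a uniformly chosen site.
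\end{proof}

\begin{lemma}\label{balance}
Let $\delta>0$. For every sufficiently small $\alpha>0$ there is $\theta_0>0$ such that the following hold for $\eps,J,\la\le\theta_0$ and all $L$.
\begin{enumerate}[(i)]
\item If $|x-x_*|\le2\alpha$, every policy with deficit at most $\theta_0N$ satisfies
\[
\frac1N\sum_i\EE\|z_i\|^2\le C,\qquad\frac1N\sum_i\EE\big(\|z_i-z_{s_i}\|+|D_i-p_{s_i}|\big)\le\delta .
\]
\item There are $x_L\in[x_*-\alpha,x_*+\alpha]$ and a policy from $x_L$, with deficit at most $\eps$, whose labels have a translation invariant law with $\PP(s_i=+)=\frac12$.
\end{enumerate}
\end{lemma}

We call a policy as in (ii) \emph{balanced}.

\begin{proof}
We may assume that $\delta<(p_+-p_-)/4$. Terms $o(1)$ tend to zero with $\theta_0$, uniformly in $L$ and $x$.

(i) Using an optimal deterministic velocity as the drift of every site yields $N(V_0(x)+o(1))$. With \eqref{growth}, this gives the first bound. Comparing each $z_i$ with the noiseless path from $x$ that has the same drift gives $N^{-1}\sum_i\EE R(z_i)\le V_0(x)+o(1)$. Therefore
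\begin{equation}\label{o1}
\frac1N\EE B,\quad\frac1N\EE V_L(x;\omega),\quad\frac1N\sum_i\EE R(z_i)\quad\text{all equal }V_0(x)+o(1).
\end{equation}
By the Euler--Lagrange equation, $\int_0^Te^{-\rho t}(G_x\chi+G_u\dot\chi)\,dt=p_\pm$ along $z_\pm$. Hence
\[
|D_i-p_{s_i}|\le C\|z_i-z_{s_i}\|+C(J+\la)M_i .
\]
The second bound now follows from Lemma \ref{stab}.

(ii) Shifting $z_+$ gives $V_0(x_*+\alpha)\ge V_0(x_*)+p_+\alpha-C\alpha^2$. Take a policy as in (i) from $x_*+\alpha$ and shift it to $x_*$. By \eqref{shift} and \eqref{o1},
\[
\frac1N\sum_i\EE D_i\ge p_+-C\alpha-o(1)/\alpha .
\]
By (i), the mean fraction of labels $+$ exceeds $\frac12$ if $\alpha$ and then $\theta_0$ are small. In the same way, this fraction is less than $\frac12$ at $x_*-\alpha$.

Choose tame policies with deficit at most $\eps/2$ at the points of a fine partition of $[x_*-\alpha,x_*+\alpha]$. At some two consecutive points, the mean fractions lie on opposite sides of $\frac12$, with equality allowed. Shift one of these policies to the initial point of the other. Its deficit is at most $\eps$ if the partition is fine enough, depending on $L$ and $\eps$. A suitable lottery between the two policies has mean fraction $\frac12$. Finally, apply a uniformly random translation of the torus.
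\end{proof}

\section{Survival of the Skiba point}

For a configuration of signs $\sigma$, let $\partial\sigma$ be the set of edges whose endpoints have different signs.

\subsection{Splicing three copies}

Let $\sigma$ be a random configuration, and take three independent copies $(\sigma^m,\omega^m)$, $m=1,2,3$, of $(\sigma,\omega)$. Let $n^+(i)$ be the first $m\in\{1,2\}$ with $\sigma^m_i=+$, and let $n^+(i)=3$ if there is none. Define $n^-$ in the same way with the sign $-$. For a map $n$ from the sites to $\{1,2,3\}$, write $\omega[n]_i=\omega^{n(i)}_i$. Set
\[
\mathcal E(\sigma)=\max_\pm\big(\EE V_L(x;\omega[n^\pm])-\EE V_L(x;\omega)\big)^+ .
\]
This quantity vanishes if $\la=0$.

\begin{propos}\label{splice}
There is $\beta_0>0$ such that the following holds whenever $|x-x_*|,\eps,J,\la\le\beta_0$. Consider a balanced policy from $x$. Let $\sigma$ be a function of the labels $s$ that commutes with translations. Suppose that $\PP(\sigma_i\ne s_i)\le\beta_0$, and that $\sigma=s$ at both endpoints of every edge of $\partial\sigma$. Then
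\[
J\,\EE|\partial\sigma|\le C\big(\eps+\eps\Ent(\sigma)+\mathcal E(\sigma)\big).
\]
\end{propos}

\begin{proof}
\emph{Step 1: revealing and repairing.} Let $\delta>0$, to be fixed below, and take $\eta$ from Lemma \ref{stab}. Reveal $\sigma$. Then apply Lemma \ref{repair} with the replacement drift $\dot\gamma_{\sigma_i}$ at site $i$; its hypotheses hold if $\beta_0$ is small. We keep the notation $z_i,B,\FF_0$ for the resulting policy, which satisfies
\begin{equation}\label{afterrepair}
\EE B\ge\EE V_L(x;\omega)-\eps-C\eps\Ent(\sigma).
\end{equation}
Put $\hat s_i=\sigma_i$ at the replaced sites and $\hat s_i=s_i$ elsewhere. If $\beta_0$ is small, then
\begin{equation}\label{marks}
\begin{gathered}
\EE[\|z_i-z_{\hat s_i}\|\mid\FF_0]\le\delta,\qquad\PP(\hat s_i\ne\sigma_i)\le\beta_0,\\
\hat s=\sigma\ \text{ at the endpoints of the edges of }\partial\sigma .
\end{gathered}
\end{equation}

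Call $(z_i,\omega_i,\hat s_i,\sigma_i)$ the \emph{mark} of $i$. For an edge $e=\{i,j\}$, define functions $\Delta_e$ and $\vartheta_e$ of the two marks by
\begin{gather*}
\phi(z_i,z_j)+\phi(z_j,z_i)=\phi(z_{\hat s_i},z_{\hat s_i})+\phi(z_{\hat s_j},z_{\hat s_j})-\tau\mathbf 1_{\{\hat s_i\ne\hat s_j\}}+\Delta_e,\\
\vartheta_e=\mathbf 1_{\{\hat s_i\ne\hat s_j\}}-\mathbf 1_{\{\sigma_i\ne\sigma_j\}} .
\end{gather*}
The definition of $\tau$ and the Cauchy--Schwarz inequality give
\[
|\Delta_e|\le C(\|z_i-z_{\hat s_i}\|+\|z_j-z_{\hat s_j}\|).
\]
By \eqref{taylor}, there is a function $F$ of a single mark such that
\begin{equation}\label{decomp}
B=\sum_iF(\text{mark of }i)-J\tau|\partial\sigma|+J\sum_e(\Delta_e-\tau\vartheta_e)+J^2\sum_i\psi_i .
\end{equation}

\emph{Step 2: the spliced policy.} The probabilities $q_\pm=\PP(\sigma_i=\pm)$ do not depend on $i$. Set $c_\pm=(1+q_\pm)/3$, so that $c_++c_-=1$. Take three independent copies of the policy from Step 1. At time zero, choose independently $n=n^+$ with probability $c_+$ and $n=n^-$ with probability $c_-$. Give site $i$ the mark and the Brownian motion that it has in copy $n(i)$.

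The map $n$ is known at time zero, so the selected Brownian motions form a standard Brownian motion in the product filtration. We have thus defined a policy in the environment $\omega[n]$. Its benefit $B'$ is given by \eqref{decomp} for the spliced marks, and
\begin{equation}\label{upper}
\EE B'\le\EE V_L(x;\omega)+\mathcal E(\sigma).
\end{equation}

\emph{Step 3: local laws.} Let $A$ be a site, an edge or a star. Let $\pi_A$ be the probability that $\sigma$ is not constant on $A$. Write $I_\pm$ for the indicator of $\{\sigma\equiv\pm\text{ on }A\}$, and put $m_\pm=\EE I_\pm$. Then $0\le q_\pm-m_\pm\le\pi_A$.

Say that $A$ is \emph{cut} if $n$ is not constant on $A$. This has probability at most $2\pi_A$. Consider separately the cases $n\equiv1,2,3$ on $A$. The law of the spliced marks on $A$, restricted to the event that $A$ is not cut, is then seen to have the density
\[
Z_A=c_+\big((1+m_-)I_++m_-^2\big)+c_-\big((1+m_+)I_-+m_+^2\big)
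\]
with respect to the original law. The weights were chosen so that
\[
c_+(1+q_-+q_-^2)+c_-q_+^2=1=c_-(1+q_++q_+^2)+c_+q_-^2 .
\]
Hence $|Z_A-1|\le3\pi_A$ if $\sigma$ is constant on $A$, and $|Z_A-1|\le1$ otherwise. In particular, $\EE|Z_A-1|\le4\pi_A$.

\emph{Step 4: comparison.} We compare the means of the terms of \eqref{decomp} before and after splicing.
\begin{itemize}
\item A single site has $\pi_A=0$, so the mean of $F$ is unchanged.
\item The mean of $\psi_i$ changes by at most $C\sum_{e\ni i}\pi_e$.
\item The mean of $\Delta_e$ changes by at most $C\delta\pi_e$. Indeed, $Z_e$ and the event that $e$ is cut are known at time zero, so the first bound in \eqref{marks} applies.
\item In the original policy, $\vartheta_e=0$ when $e\in\partial\sigma$, and $\EE|\vartheta_e|\le2\beta_0$. Thus $\EE|(Z_e-1)\vartheta_e|\le6\beta_0\pi_e$. If $e=\{i,j\}$ is cut, say with $n(i)=m<n(j)$, then $e\in\partial\sigma^m$, and so $\hat s^m_i=\sigma^m_i$. The spliced $\vartheta_e$ can then be nonzero only if $\hat s_j^{m'}\ne\sigma_j^{m'}$ for some $m'>m$. Since the copies are independent, these events have total probability at most $6\beta_0\pi_e$. So the mean of $\vartheta_e$ changes by at most $12\beta_0\pi_e$.
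\item For $n=n^+$, the spliced signs are $\max(\sigma^1,\sigma^2,\sigma^3)$. On an edge we have $q_--m_-=\pi_e/2$, so these signs disagree with probability $2(q_-^3-m_-^3)\le3q_-^2\pi_e$. The case $n=n^-$ is symmetric. The probability of disagreement after splicing is therefore at most
\[
3(c_+q_-^2+c_-q_+^2)\pi_e=(1-q_+q_-)\pi_e .
\]
\end{itemize}
Since $|q_\pm-\frac12|\le\beta_0$, we may assume that $q_+q_-\ge\frac15$. Altogether,
\[
\EE B'\ge\EE B+J\Big(\frac\tau5-C(\delta+\beta_0+J)\Big)\EE|\partial\sigma| .
\]
Choose $\delta$ and then $\beta_0$ so that the bracket is at least $\tau/10$. The claim follows from \eqref{afterrepair} and \eqref{upper}.
\end{proof}

\subsection{Contours and their entropy}

Let $d\ge2$. Two edges are adjacent if they lie on a common unit square. The \emph{contours} of a configuration $s$ are the connected components of $\partial s$. The diameter of a contour is that of its set of endpoints, in the supremum distance. A contour of diameter at least $\ell$ has at least $\ell$ edges.

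A contour $\Gamma$ contains an even number of edges of every unit square. If its diameter is less than $L/4$, it lifts to a cube in $\ZZ^d$ of the same diameter. It is then the edge boundary of a subset of $\ZZ^d$. The complement of the cube is connected, so this subset can be chosen inside the cube. We denote it by $\operatorname{int}\Gamma$. Counting along lines parallel to one axis gives
\begin{equation}\label{interior}
|\operatorname{int}\Gamma|\le(\operatorname{diam}\Gamma+1)|\Gamma| .
\end{equation}

For $\ell=1,2,4,\dots,L/4$, let $s^{\ell}$ be obtained from $s$ by reversing the signs in $\operatorname{int}\Gamma$, successively for all contours $\Gamma$ of diameter less than $\ell$. Then $s^1=s$, and the contours of $s^\ell$ are those of $s$ with diameter at least $\ell$. Moreover,
\begin{equation}\label{endpoints}
s^\ell=s\quad\text{at the endpoints of the edges of }\partial s^\ell .
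\end{equation}
Indeed, let $\Gamma'$ be retained and $\Gamma$ be erased. A square containing an edge of $\Gamma'$ contains no edge of $\Gamma$. So either all endpoints of $\Gamma'$ lie in $\operatorname{int}\Gamma$ or none does, and the first case is excluded by the diameters.

For $0\le k\le\log_2L$, let $\sigma^{[k]}$ be the configuration that equals the majority sign of $\sigma$ on each dyadic cube of side $2^k$. Ties are resolved in favour of $+$. We use the discrete Poincar\'e inequality: in a box with sides at most $m$, the minority sign occupies at most $Cm$ sites for each edge of $\partial\sigma$ in the box. It gives
\begin{equation}\label{poincare}
\#\{i:\sigma_i^{[k]}\ne\sigma_i\}\le C2^k|\partial\sigma|,\qquad|\mathcal P_k|\le C2^{-k(d-1)}|\partial\sigma|,
\end{equation}
where $\mathcal P_k$ is the set of pairs of neighbouring cubes with different majorities.

\begin{lemma}\label{entropy}
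Let $\sigma$ be a random configuration whose contours all have diameter at least $\ell$, where $1\le\ell\le L/4$. Suppose that $\pi:=\EE|\partial\sigma|/(dN)>0$, and put $\kappa=1+\ln(\ell/\pi)$. If $k=0$ or $d\ge3$, then
\[
\Ent(\sigma^{[k]})\le CN\pi\Big((k+1)4^{-k}+\kappa\min(\ell^{-1},4^{-k})\Big)+\ln2 .
\]
\end{lemma}

\begin{proof}
For random finite sets $A\subset A'$ and $0<t\le1$, comparison with the probability weights $t^{|A|}(1+t)^{-|A'|}$ gives
\begin{equation}\label{sparse}
\Ent(A\mid A')\le\ln(1/t)\,\EE|A|+t\,\EE|A'| .
\end{equation}
The configuration $\sigma^{[k]}$ is determined by $\mathcal P_k$ and one sign. By \eqref{poincare}, $\EE|\mathcal P_k|\le C4^{-k}N\pi$. There are at most $d4^{-k}N$ pairs of neighbouring cubes. If $4^k>\ell$, the claim follows from \eqref{sparse} with $t=\pi$.

Let now $4^k\le\ell$. Let $\mathcal A$ be the set of dyadic cubes of side $4^k$ that contain an endpoint of an edge of $\partial\sigma$. A walk around a spanning tree of a contour $\Gamma$ shows that $\Gamma$ meets at most $C(1+4^{-k}|\Gamma|)\le C4^{-k}|\Gamma|$ such cubes. Hence $\EE|\mathcal A|\le C4^{-k}N\pi$.

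Regard two cubes as adjacent if they touch, possibly at a corner. Then $\mathcal A$ has at most $|\partial\sigma|/\ell$ components. Select one cube from each by a fixed rule. By \eqref{sparse} with $t=\pi/\ell$, the selected set has entropy at most $CN\pi\kappa/\ell$. Given this set, $\mathcal A$ can be explored with at most $3^d|\mathcal A|$ binary questions. Therefore
\[
\Ent(\mathcal A)\le CN\pi(4^{-k}+\kappa/\ell).
\]
Every pair in $\mathcal P_k$ has a member inside a cube of $\mathcal A$. This leaves at most $2d\,2^{kd}|\mathcal A|$ candidate pairs. Now \eqref{sparse} with $t=2^{-kd}$ gives $\Ent(\mathcal P_k\mid\mathcal A)\le C(k+1)4^{-k}N\pi$.
\end{proof}

\subsection{The spliced environment}

\begin{lemma}\label{disorder}
Let $d\ge3$ and let $\sigma$ be as in Lemma \ref{entropy}, with any dependence on $\omega$. Then
\[
\mathcal E(\sigma)\le C\la\Big(N\pi\big(1+\kappa/\sqrt\ell\big)+\sqrt N\ln L\Big).
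\]
\end{lemma}

\begin{proof}
For a deterministic pair of maps $\iota=(n,n')$, let $m_\iota$ be the number of sites at which they differ. Set $Y_\iota=V_L(x;\omega[n])-V_L(x;\omega[n'])$. Condition on the environment at the sites where $n=n'$. The two terms of $Y_\iota$ then have the same law, and $Y_\iota$ depends on $2m_\iota$ independent variables. By Lemma \ref{basic}, each of these changes $Y_\iota$ by at most $C\la$. The bounded differences inequality \cite{BLM} gives $\EE e^{tY_\iota}\le e^{C\la^2t^2m_\iota}$.

Let $I$ be a random pair with probability weights $P$, depending in any way on the environments. Then
\[
\EE\exp\big(tY_I-C\la^2t^2m_I+\ln P(I)\big)\le\sum_\iota P(\iota)\,\EE e^{tY_\iota-C\la^2t^2m_\iota}\le1 .
\]
Jensen's inequality and optimization over $t>0$ yield
\begin{equation}\label{chain}
\EE Y_I\le C\la\sqrt{\EE m_I\,\Ent(I)} .
\end{equation}

Fix one of the two signs and let $K=\log_2L$. For $0\le k\le K$, construct $n_k$ like $n^\pm$, using the copies of $\sigma^{[k]}$ in place of those of $\sigma$. Put $n_{K+1}\equiv1$. Then $n_0=n^\pm$, and $\omega[n_{K+1}]$ has the law of $\omega$.

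We apply \eqref{chain} to $I=(n_k,n_{k+1})$ and sum over $k$. For $k<K$, \eqref{poincare} gives $\EE m_I\le\min(N,C2^kN\pi)$, and $\Ent(I)\le2\Ent(\sigma^{[k]})+2\Ent(\sigma^{[k+1]})$. For $k=K$, we have $m_I\le N$ and $\Ent(I)\le2\ln2$. By Lemma \ref{entropy}, the sum is at most
\[
C\la N\pi\sum_{k\ge0}\Big(\sqrt{(k+1)2^{-k}}+\sqrt{\kappa\min(2^k/\ell,2^{-k})}\Big)+C\la\sqrt N\ln L .
\]
The series is bounded by $C(1+\sqrt\kappa\,\ell^{-1/4})\le C(1+\kappa/\sqrt\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $0<\beta\le\min(\beta_0,\frac14)$. We prove the theorem with $C\beta$ in place of $\delta$, which suffices. Apply Lemma \ref{balance} with $\beta$ in place of $\delta$ and with $\alpha\le\beta$. Take $\theta\le\min(\theta_0,\beta)$, to be decreased below. For each $L$, consider a balanced policy from $x_L$.

\emph{Step 1: almost all sites follow the same plan.} Let $\pi_\ell=\EE|\partial s^\ell|/(dN)$. Suppose that
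\begin{equation}\label{induct}
\PP(s^\ell_i\ne s_i)\le\beta,
\end{equation}
which is true for $\ell=1$. By \eqref{endpoints}, Proposition \ref{splice} applies to $\sigma=s^\ell$. Insert Lemma \ref{entropy} with $k=0$ and, if $d\ge3$, Lemma \ref{disorder}. Recall that $\eps,\la\le\theta J$, and note that $N^{-1/2}\ln L\le C/L$ for $d\ge3$. If $\pi_\ell>0$, we obtain
\[
\pi_\ell\le C_2\theta\Big(\pi_\ell+\pi_\ell\,\frac{1+\ln(\ell/\pi_\ell)}{\sqrt\ell}+\frac1L\Big)
\]
for some constant $C_2$. Let $C_2\theta\le\frac14$. Then either $1+\ln(\ell/\pi_\ell)\ge\sqrt\ell/(4C_2\theta)$, or $\pi_\ell\le2C_2\theta/L$. In all cases,
\[
\pi_\ell\le\bar\pi_\ell:=3\ell\exp\Big(-\frac{\sqrt\ell}{4C_2\theta}\Big)+\frac{2C_2\theta}L .
\]

By \eqref{interior} and translation invariance, $\PP(s_i^{2\ell}\ne s_i^\ell)\le2d\ell\pi_\ell$ for $\ell<L/4$. The sum of $\ell\bar\pi_\ell$ over dyadic $\ell\le L/4$ tends to zero with $\theta$, uniformly in $L$. For small $\theta$, induction therefore gives \eqref{induct} and $\pi_\ell\le\bar\pi_\ell$ at every scale.

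Let $S$ be the majority sign of $s^{L/4}$ on the whole torus. By \eqref{poincare}, $\PP(s_i^{L/4}\ne S)\le CL\bar\pi_{L/4}$. Decreasing $\theta$ once more, we get
\begin{equation}\label{order}
\PP(s_i\ne S)\le\beta,\qquad\PP(S=\pm)\ge\tfrac12-\beta\ge\tfrac14 .
\end{equation}

\emph{Step 2: the corner.} Reveal $S$ in the balanced policy. The deficit is now at most $C\eps$, so Lemma \ref{balance}(i) applies for large $L$. With \eqref{order}, it shows that the numbers $d_L^\pm=N^{-1}\sum_i\EE[D_i\mid S=\pm]$ satisfy $|d_L^\pm-p_\pm|\le C\beta$.

Both conditional deficits $\EE[V_L(x_L;\omega)-B\mid S=\pm]$ are nonnegative, so both are at most $C\eps$. By the variance bound in Lemma \ref{basic}, conditioning on $S=\pm$ changes the mean of $V_L(x;\omega)$ by at most $C\sqrt N$. Shifting all sites by $h$ thus gives
\[
\EE V_L(x_L+h;\omega)\ge\EE V_L(x_L;\omega)+Nhd_L^\pm-CNh^2-C\sqrt N .
\]
Pass to a subsequence along which $x_L\to x_\sharp$ and $d_L^\pm\to d^\pm$. Then
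\[
v(x_\sharp+h)\ge v(x_\sharp)+d^\pm h-Ch^2\qquad(|h|\le1).
\]
Hence $v'(x_\sharp+)\ge d^+$ and $v'(x_\sharp-)\le d^-$, which proves (i).

\emph{Step 3: the threshold.} Let $x\in(x_\sharp,x_\sharp+\alpha]$ and take an asymptotically optimal sequence from $x$. By shifting, every limit point of $N^{-1}\sum_i\EE D_i$ is at least $v'(x-)$. By semiconvexity,
\[
v'(x-)\ge v'(x_\sharp+)-C\alpha\ge p_+-C\beta .
\]
Lemma \ref{balance}(i) now shows that the mean fraction of labels $-$ is at most $C\beta$ for large $L$. Since $\|u_i-w_i\|\le CJ$, the sequence follows $\gamma_+$ within $C\beta$. The other side is symmetric, and (ii) follows.

For (iii), take asymptotically optimal sequences from points $x_m\downarrow x_\sharp$ and shift them to $x_\sharp$. This changes the deficit per site, and the mean distance to $z_+$, by at most $C|x_m-x_\sharp|$. A diagonal sequence has the required properties. The same argument applies with $x_m\uparrow x_\sharp$. \qed

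\section{Rounding in low dimensions}

Since $v$ is locally semiconvex, it suffices to rule out corners. We suppose that $d^-:=v'(x-)<d^+:=v'(x+)$ at some $x$, and derive a contradiction.

\subsection{Proof of Theorem \ref{round}(i)}

We work on intervals of $\ZZ$. For a subinterval $Q$, put $D_Q=|Q|^{-1}\sum_{i\in Q}D_i$.

\emph{Step 1.} We claim that, uniformly over tame policies from $x$ with bounded deficit,
\begin{equation}\label{conc}
\EE(D_Q-d^+)^++\EE(d^--D_Q)^+\to0\qquad\text{as }|Q|\to\infty .
\end{equation}
Reveal the indicator of $A=\{D_Q>d^+\}$. By Lemma \ref{info}, this costs at most $C$ and changes $D_Q$ by at most $C|Q|^{-1/2}$ in $L^1$. On the event $A$, shift the sites of $Q$ by $h>0$. By \eqref{shift} and Lemma \ref{basic},
\[
h|Q|\,\EE[D_Q\mathbf 1_A]-Ch^2|Q|-C|Q|^{1/2}\le\PP(A)\,|Q|\big(v(x+h)-v(x)\big).
\]
Divide by $h|Q|$, let $|Q|\to\infty$, and then let $h\downarrow0$. This bounds the first term of \eqref{conc}. The second is treated in the same way.

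\emph{Step 2.} On an interval of $m$ sites there are tame policies from $x$, of \emph{type} $+$ and of type $-$, with deficit at most $C$ and with $m^{-1}\sum_i\EE D_i\to d^\pm$ as $m\to\infty$.

To construct type $+$, choose $h=h_m>0$ such that $mh\to\infty$, so slowly that
\[
mh^2\to0,\qquad m\big(v(x+jh)-v(x)-jhd^+\big)\to0\quad(j=1,2).
\]
Take a tame policy from $x+h$ with deficit at most one, and let $\bar D=m^{-1}\sum_i\EE D_i$. Shifting it by $\pm h$ and using \eqref{surface} gives $mh|\bar D-d^+|\le C$. Its shift to $x$ therefore has deficit at most $C$, and mean derivative $\bar D+O(h)\to d^+$. Type $-$ is constructed from $x-h$.

\emph{Step 3.} Fix an integer $M$ and take $M+1$ consecutive blocks of $n$ sites. At time zero, draw $S$ uniformly from $\{1,\dots,M\}$. Use one policy of type $+$ on the first $S$ blocks and an independent policy of type $-$ on the remaining blocks. For large $n$, the deficit is at most $C$, independently of $M$. By Steps 1 and 2, on each block $D_Q$ tends in $L^1$ to $d^+$ or $d^-$, according to its type, as $n\to\infty$.

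Let $\hat w$ be the optional projection of $w$ on the natural filtration of $X$. By the innovation theorem, $X$ with drift $\hat w$ is a policy in that filtration. Since $G_{uu}\le-c_0$, passing to this policy increases the expected benefit by at least $\frac{c_0}2\sum_i\EE\|w_i-\hat w_i\|^2$. This sum is therefore at most $C$.

It follows that the block averages $D_Q$ computed with $\hat w$ have the same limits. They are functions of $X$ on $[0,T]$, and they identify $S$ with probability tending to one. The mutual information $\mathcal I$ between $S$ and $X|_{[0,T]}$ thus tends to $\ln M$.

On the other hand, the relative entropy of the law of $X|_{[0,T]}$ with respect to the driftless law equals $(4\eps)^{-1}\EE\int_0^T|\hat w|^2dt$ \cite{F}. The same formula and Jensen's inequality bound the mean relative entropy of the conditional laws, given $S$, by $(4\eps)^{-1}\EE\int_0^T|w|^2dt$. Subtracting, we get
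\[
\mathcal I\le\frac1{4\eps}\EE\int_0^T|w-\hat w|^2dt\le\frac C\eps .
\]
This is a contradiction for large $M$. \qed

\subsection{Proof of Theorem \ref{round}(ii)}

Let $\mu$ be the density of $\xi_i$ and let $\eta>0$. Choose a smooth function $\tilde\mu$, with compact support in $\{\mu>0\}\cap(-1,1)$, such that $\int|\mu-\tilde\mu|\le\eta$. Then $\varphi=-\tilde\mu'/\mu$, extended by zero, is bounded and has mean zero under $\mu$. For small $|h|$, the function $(1+h\varphi)\mu$ is a probability density. Comparing distribution functions shows that it is within $1$-Wasserstein distance $2\eta|h|$ of the law of $\xi_i+h$.

Let $A>0$. For a dyadic cube $Q$ of the torus, set $h_Q=A|Q|^{-1/2}$ and
\[
\Psi_Q=\prod_{i\in Q}\big(1+h_Q\varphi(\xi_i)\big)+\prod_{i\in Q}\big(1-h_Q\varphi(\xi_i)\big)-2 .
\]
By the Lipschitz bound in Lemma \ref{basic}, integrating $V_L$ against either product amounts to moving the initial states in $Q$ by $\pm\la h_Q$, with an error of at most $C\la\eta h_Q|Q|$. Since $d\le2$, separating $Q$ from its complement costs at most $C|Q|^{1/2}$. By \eqref{surface}, for all large $Q$,
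\begin{align*}
\EE[V_L(x;\omega)\Psi_Q]&\ge|Q|\big(v(x+\la h_Q)+v(x-\la h_Q)-2v(x)-C\la\eta h_Q\big)-C|Q|^{1/2}\\
&\ge\Big(A\la\big(\tfrac12(d^+-d^-)-C\eta\big)-C\Big)|Q|^{1/2}.
\end{align*}
Fix $\eta$ small and then $A$ large, so that the right-hand side is at least $|Q|^{1/2}$ for all cubes of side at least some $m_0$. From now on constants may depend on $A$ and $\varphi$.

The variables $\Psi_Q$ have mean zero, and they are independent for disjoint cubes. For $Q\subset Q'$, put $t=h_Qh_{Q'}\EE\varphi(\xi_i)^2$. Then
\[
\EE[\Psi_Q\Psi_{Q'}]=2(1+t)^{|Q|}+2(1-t)^{|Q|}-4\le4\big(\cosh(t|Q|)-1\big)\le C\frac{|Q|}{|Q'|}.
\]
Let $\Psi=\sum_Q|Q|^{1/2}\Psi_Q$, where the sum runs over the dyadic cubes with sides between $m_0$ and $L/2$. Let $M$ be the number of these scales. We obtain
\[
\EE[V_L(x;\omega)\Psi]\ge NM,\qquad\EE\Psi^2\le C\sum_Q|Q|\sum_{Q'\supset Q}\Big(\frac{|Q|}{|Q'|}\Big)^{1/2}\le CNM .
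\]
Since $\operatorname{Var}V_L(x;\omega)\le CN$, the Cauchy--Schwarz inequality gives $M\le C$. This is false for large $L$. \qed

\section{Application to the shallow lake problem}

Let the recycling rate $r$ be of class $C^2$ and satisfy Assumption 1 of \cite{KL24}. Assume also that $r(x)<bx$ for $x>0$. Suppose that the deterministic lake has a Skiba point $x_*$, whose two optimal trajectories $(x_-,u_-)$ and $(x_+,u_+)$ converge to the oligotrophic and the eutrophic steady state. This is the situation described in \cite{W} and \cite[Section 3]{KL24}.

In terms of $y=\ln x$ and the velocity $w=\dot y$, the running benefit is
\[
G_{\rm lake}(y,w)=y+\ln\big(w-m(y)\big)-ce^{2y},\qquad m(y)=r(e^y)e^{-y}-b .
\]
It is defined only for $w>m(y)$, and it violates the growth conditions of Assumption \ref{A1}. Both defects can be removed without affecting the Skiba point.

\begin{propos}
For every compact set $\mathcal K\subset\{w>m(y)\}$ there is a function $G$ satisfying Assumption \ref{A1} with the following properties. It agrees with $G_{\rm lake}$ on $\mathcal K$ and near the two trajectories, and its optimal paths from $\ln x_*$ are exactly $\ln x_\pm$.
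\end{propos}

\begin{proof}
Enlarge $\mathcal K$ so that it contains a neighbourhood of both trajectories. Let $U(y)$ be the deterministic value of the lake at $e^y$. By \cite[Proposition 3 and Corollary 2.2]{KL23} and \cite[Theorem 1 and Lemma 5.1]{KL24}, $U$ is locally Lipschitz, $-U'$ is locally bounded below by a positive constant, and
\[
\sup_w\{G_{\rm lake}(y,w)+U'(y)w\}=\rho U(y)\quad\text{for a.e. }y .
\]
The supremum is attained at $w-m(y)=-1/U'(y)$.

Choose $R_0$ with $|y|\le R_0$ on $\mathcal K$. Choose a compact interval $I\subset(0,\infty)$ that contains the values of $w-m(y)$ on $\mathcal K$ and those of $-1/U'$ on $[-R_0-1,R_0+1]$. Let $l$ equal $\ln$ on $I$, continued on each side by its Taylor polynomial of order two. Let $P$ be smooth, equal to the identity on $[-R_0-1,R_0+1]$, and with compactly supported derivative. Let $\Theta$ be smooth, zero on $[-R_0,R_0]$, positive elsewhere, and equal to $y^2$ for large $|y|$. For $M\ge1$, the function
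\[
G(y,w)=P(y)+l\big(w-m(P(y))\big)-ce^{2P(y)}-M\Theta(y)
\]
satisfies Assumption \ref{A1}.

Let $\tilde U$ equal $U$ on $[-R_0-1,R_0+1]$, continued by constants. For large $M$,
\[
\sup_w\{G(y,w)+qw\}\le\rho\tilde U(y)-\Theta(y)
\]
holds for $q=\tilde U'(y)$ and almost every $y$. By convexity in $q$, it holds for every $y$ and every $q$ in the Clarke gradient of $\tilde U$ at $y$. Integration along a path $\gamma$ from $\ln x_*$ gives $R(\gamma,\dot\gamma)\le U(\ln x_*)$. Equality forces $|\gamma|\le R_0$ and $\dot\gamma-m(\gamma)\in I$, and there $G=G_{\rm lake}$. The paths $\ln x_\pm$ attain equality, so the two problems have the same optimal paths.
\end{proof}

Consider now a lattice of lakes \eqref{lake} with independent noises and with the benefit modified in this way. Suppose that neighbours exchange water, which adds $JD\sum_{j\sim i}(x_j-x_i)$ to the drift of $x_i$, where $D\ge0$. Suppose also that lake $i$ yields the additional benefit $J\sum_{j\sim i}Q(x_i)Q(x_j)$, where $Q$ is a smooth measure of water quality. In logarithmic variables, this is \eqref{dyn}--\eqref{ben} with
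\[
f(y,y')=D(e^{y'-y}-1)-\frac{\eps}{2dJ},\qquad g(y,y')=Q(e^y)Q(e^{y'}).
\]
A damage weight $c-\la\zeta_i$ that varies between the lakes corresponds to $a(y)=e^{2y}$. We cut off these three functions outside a large compact set.

The constant in $f$ is the It\^o correction. It is bounded when $\eps\le J$, and it cancels in $\tau$. The co-state in logarithmic variables is $-x_\pm/u_\pm$, so
\[
\tau=\int_0^\infty e^{-\rho t}\Big(D\,(x_+-x_-)\Big(\frac1{u_-}-\frac1{u_+}\Big)+\big(Q(x_+)-Q(x_-)\big)^2\Big)dt .
\]
This is positive if $D=0$ and $Q$ is strictly monotone. It is also positive for every $D>0$ and every $Q$ if the more polluted trajectory always carries the larger load.

Whenever $\tau>0$, Theorems \ref{main} and \ref{round} apply to this modified model. In the parameter range of Theorem \ref{main}, a planar lattice of identical noisy lakes has a sharp threshold between keeping almost all lakes clean and letting almost all become eutrophic. For a chain of the same lakes, or a planar lattice with initial states scattered as in Theorem \ref{round}(ii), the value per lake is continuously differentiable.

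\end{document}
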